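# On a nearly most powerful invariant test of sphericity for normal observations of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real normal observations, we construct one sphericity test that competes with the most powerful invariant test against every covariance matrix. At any level $\alpha\le 1/4$, given $n+Cn/\sqrt{\log(1/\alpha)}+C\sqrt n$ observations, it reaches the invariant power envelope for $n$ observations wherever that envelope is at least $1/2$. The constant $C$ is absolute, so it depends neither on the dimension nor on the alternative. At a fixed level, a combination of such tests needs only $(1+o(1))n$ observations when $n\to\infty$ and the type II error tends to zero. Finally, let $n\to\infty$ with the dimension fixed, and then take the worst dimension. For small $\alpha$, the unavoidable fraction of extra observations is then $(\log(1/\alpha))^{-2/3}$, up to a factor of order $\log\log(1/\alpha)$.

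## 1. Introduction

Let the columns of the $p\times n$ matrix $Y$ be independent real $N(0,\Sigma)$ vectors, with $p\ge2$ and $\Sigma$ positive definite. Put $S_n=YY^T/n$. We test $H_0:\Sigma=\sigma^2I_p$, where $\sigma^2$ is unknown.

A test $\varphi(Y)\in[0,1]$ is *invariant* if $\varphi(cOYU)=\varphi(Y)$ for all $c>0$ and all orthogonal $O,U$. Equivalently, it depends only on the eigenvalues of $S_n/\operatorname{tr}S_n$. Mauchly's likelihood ratio test [18] and John's test [14] are of this type. The benchmark for such tests is the power envelope
$$
\pi_n(\alpha,\Sigma)=\max\{E_\Sigma\varphi:\ \varphi\text{ invariant},\ E_0\varphi\le\alpha\},
$$
where $E_0$ refers to $\Sigma=I_p$. The maximum is attained by a Neyman–Pearson test designed for the spectrum of $\Sigma$, which we call the *oracle*. By the Hunt–Stein theorem, no level $\alpha$ test, invariant or not, guarantees more power over the alternatives $cO\Sigma O^T$.

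In a fixed finite-dimensional model, likelihood ratio tests match the oracle's error exponents [3, 13]. The situation changes when $p$ grows. Ledoit and Wolf [15] showed that John's test remains valid when $p/n$ converges, and Li and Yao [17] treated $p\gg n$. Wang and Yao [24] corrected both classical tests under a finite fourth moment. Their simulations favour the corrected likelihood ratio test (CLRT) for small $p/n$ and the corrected John's test (CJ) otherwise. Neither test dominates the other [11].

The optimality results available in large dimension concern particular criteria or alternatives. Cai and Ma [5] found the minimax Frobenius rate for testing $\Sigma=I_p$. Onatski, Moreira and Hallin [21, 22] computed the limiting envelope for finitely many spikes. Dobriban [8] found the best linear spectral statistic against specified spikes. Hansen, Ploberger and Tong [12] proved that a Frobenius test is optimal against a dense Gaussian prior. Different alternatives thus lead to different tests.

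This paper shows that, for normal data and small error probabilities, almost nothing is gained by knowing the alternative.

1. For every $p$, $n$ and $\alpha\le1/4$, one test with $n+Cn/\sqrt{\log(1/\alpha)}+C\sqrt n$ observations has power at least $\pi_n(\alpha,\Sigma)$ at every $\Sigma$ with $\pi_n(\alpha,\Sigma)\ge1/2$ (Theorem 2.1).
2. For levels at most $1/4$ and powers at least $1/2$, one family of tests has efficiency tending to one relative to the oracle, when either error probability tends to zero and the oracle's sample size grows. This is uniform in $p$ and $\Sigma$ (Theorem 2.2).
3. Some extra observations are necessary. When $n\to\infty$ for fixed $p$, we determine the exponent of their worst-case proportion as $\alpha\to0$ (Theorem 3.1).

The main tool is the operator that averages a test over random subsamples. On functions of the eigenvalues, its Hilbert–Schmidt norm has a bound that does not involve $p$. The Appendix derives this from the zonal polynomial identities of James and Constantine [19]. The case $p=1$ of that diagonalization is classical [7], and the resulting variance inequality is an analogue of [6]. Comparison with an invariant oracle, and the use of partition counts for that purpose, occur for discrete distributions in [1, 2]. There the count grows with the sample size, whereas our bound depends only on the fraction of observations removed.

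Section 2 constructs the tests and Section 3 studies the necessary number of extra observations. Section 4 compares the tests with CLRT and CJ, and Section 5 allows an unknown mean. The lemmas are proved in Section 6, and Section 7 concludes.

## 2. Tests for arbitrary dimension

Write $D=\log(1/\alpha)$. Let $N=n+d>n$. For a test $\varphi$ on $n$ observations and a $p\times N$ matrix $Y$, define
$$
K\varphi(Y)=\int\varphi(YH)\,dH,
$$
where $H$ is uniform on the $N\times n$ matrices with orthonormal columns.

For each $H$, the matrix $YH$ is a sample of size $n$ from $N(0,\Sigma)$. Thus $K\varphi$ has the same power function as $\varphi$, and it is invariant when $\varphi$ is. In particular, $\pi_n$ is nondecreasing in $n$. We shall use the decreasing sequence
$$
b_k=\prod_{j=0}^{k-1}\frac{n+2j}{N+2j}\le\exp\Big(-\sum_{j=0}^{k-1}\frac d{N+2j}\Big)\le\Big(1+\frac{2k}N\Big)^{-d/2}. \tag{2.1}
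$$

### 2.1. The subsampled envelope test

For $\alpha\le1/4$, put
$$
V=\operatorname*{ess\,sup}\{K\varphi:\ \varphi\text{ invariant on }n\text{ observations},\ E_0\varphi\le\alpha\}.
$$
An essential supremum is the supremum of a countable subfamily, so $V$ can be taken invariant. All our laws have the same null sets, and $V\ge\alpha$. The *subsampled envelope test* rejects $H_0$ when
$$
V\ge u:=\tfrac12\big(1-\sqrt{n/N}\big). \tag{2.2}
$$

**Theorem 2.1.** *For every $p$ and every $\Sigma$ with $\pi_n(\alpha,\Sigma)\ge1/2$, the test (2.2) has power at least $\pi_n(\alpha,\Sigma)$. Its size satisfies the following bounds for every $p$.*

*(a) There is an absolute constant $C$ such that the size is at most $\alpha/2$ whenever $\alpha\le1/4$ and*
$$
N\ge n+C\big(n/\sqrt D+\sqrt n\big). \tag{2.3}
$$

*(b) The size is at most $\alpha$ whenever $\alpha\le0.05$, $n\ge2$ and $N=8n$.*

The statistic $V$ searches over all invariant tests of level $\alpha$. The theorem says that removing a small fraction of the observations pays for this search when $\alpha$ is small and $n$ is large. We need the following lemma, which is proved in Section 6.

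**Lemma 2.1.** *(i) For every invariant test $\varphi$, $\operatorname{Var}_\Sigma(K\varphi)\le b_1\operatorname{Var}_\Sigma\varphi$.*

*(ii) If $d\ge8$ and $m=\lfloor D/9\rfloor$, then*
$$
E_0(V-\alpha)^2\le2\alpha\, e^{7N/d}\big(\alpha^{1/6}b_1^{1/2}+b_{m+1}^{1/2}\big).
$$

*(iii) We have $E_0(V-\alpha)^2\le\alpha\{\prod_{k\ge1}(1-b_k)^{-1}-1-b_1\}$.*

*Proof of Theorem 2.1.* Let $r=n/N=b_1$, and let $\varphi$ be the oracle for $\Sigma$, with power $\pi\ge1/2$. Then $K\varphi$ has mean $\pi$ and variance at most $r\pi(1-\pi)$. Since $u\le\pi-\pi\sqrt r$, Cantelli's inequality gives
$$
P_\Sigma(K\varphi<u)\le\frac{r\pi(1-\pi)}{r\pi(1-\pi)+r\pi^2}=1-\pi. \tag{2.4}
$$
As $V\ge K\varphi$ almost everywhere, the power claim follows. For the size we use $P_0(V\ge u)\le E_0(V-\alpha)^2/(u-\alpha)^2$, valid when $u>\alpha$.

(a) Put $\varepsilon=d/N$, $r_0=2^{-18}e^{-16}$ and $C=20/r_0$.

If $r\le r_0$, then $d\ge8$, $7/\varepsilon\le8$ and $u-\alpha\ge1/8$. By (ii), the size is at most $256e^8\sqrt{r_0}\,\alpha=\alpha/2$.

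If $r>r_0$, put $L=\min(D,N)$. Condition (2.3) gives $\varepsilon^2L\ge400$, so again $d\ge8$. Since $\log(1+x)\ge0.9x$ on $[0,2/9]$, inequality (2.1) gives $b_{m+1}\le e^{-\varepsilon L/10}$. Hence both $\alpha^{1/6}$ and $b_{m+1}^{1/2}$ are at most $e^{-\varepsilon L/20}\le e^{-20/\varepsilon}$. Also $u\ge\varepsilon/4$ and $\alpha\le e^{-400/\varepsilon^2}\le\varepsilon/8$. The size is therefore at most
$$
256\,\varepsilon^{-2}e^{-13/\varepsilon}\alpha\le\alpha/2.
$$

(b) The $b_k$ are the moments of the $\mathrm{Beta}(n/2,d/2)$ law, so $\sum_{k\ge1}b_k=n/(d-2)\le1/6$. As $b_1=1/8$, we get $\sum_{k\ge2}b_k\le1/24$. The braces in (iii) are at most
$$
\frac87\cdot\frac{24}{23}-\frac98<0.068,
$$
whereas $(u-\alpha)^2>0.074$. ∎

### 2.2. Uniform efficiency

Let $R(N,\alpha)$ be the region (2.2) for the largest $n\ge1$ satisfying (2.3). It is empty if there is no such $n$. Let $\psi_{N,\alpha}$ reject on
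$$
\bigcup_{j\ge0}R(N,2^{-j}\alpha).
$$
By Theorem 2.1(a), this invariant test has level $\alpha$.

**Theorem 2.2.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$, depending only on $\varepsilon$, with the following property. Let $\alpha\le1/4$, $\gamma\le1/2$ and $\min(\alpha,\gamma)\le\delta$. For all $p$, $n$ and $\Sigma$ with $\pi_n(\alpha,\Sigma)\ge1-\gamma$,*
$$
E_\Sigma\psi_{N,\alpha}\ge1-\gamma\qquad\text{for every }N\ge(1+\varepsilon)n+1/\delta .
$$

Consequently, the ratio of the sample sizes needed by $\psi$ and by the oracle tends to one whenever $\min(\alpha,\gamma)\to0$ and the oracle's sample size tends to infinity. The dimension and the alternative may vary arbitrarily along the way. This covers the Bahadur limit $\alpha\to0$, the Chernoff limit $\alpha=\gamma\to0$, and the Hodges–Lehmann limit $\gamma\to0$ at a fixed level such as $5\%$.

The last case rests on a second lemma, also proved in Section 6.

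**Lemma 2.2.** *Given $r,\eta\in(0,1)$, there are $\delta_1>0$ and $n_0$, independent of $p$ and $\Sigma$, such that for $n\ge n_0$ and $\gamma\le\delta_1$,*
$$
\pi_n(1/2,\Sigma)\ge1-\gamma\quad\Longrightarrow\quad\pi_{\lceil n/r\rceil}(\eta,\Sigma)\ge1-\gamma .
$$

*Proof of Theorem 2.2.* Choose $\eta<1/4$ with $C/\sqrt{\log(1/\eta)}\le\varepsilon/8$. Apply Lemma 2.2 with $r=(1+\varepsilon/4)^{-1}$ and level $\eta/2$. Enlarge $n_0$ so that $C/\sqrt{n_0}\le\varepsilon/8$. Put
$$
\delta=\min\{\eta,\ \delta_1,\ (2n_0+2)^{-1}\},\qquad n'=\lceil(1+\varepsilon/4)\max(n,n_0)\rceil .
$$

There is $j\ge0$ such that $2^{-j}\alpha\le\eta$ and $\pi_{n'}(2^{-j}\alpha,\Sigma)\ge1-\gamma$. Indeed, if $\alpha\le\eta$ we take $j=0$. Otherwise $\gamma\le\delta_1$, so we choose $2^{-j}\alpha\in(\eta/2,\eta]$ and use the lemma.

Our condition on $N$ implies $N\ge(1+\varepsilon/4)n'$. Hence $n'$ satisfies (2.3) at level $2^{-j}\alpha$. By Theorem 2.1 and monotonicity of the envelope, $R(N,2^{-j}\alpha)$ has probability at least $1-\gamma$. ∎

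## 3. The necessary number of extra observations

Let $N_p(n,\alpha)$ be the least $N$ for which some invariant level $\alpha$ test on $N$ observations has power at least $\pi_n(\alpha,\Sigma)$ whenever $\pi_n(\alpha,\Sigma)\ge1/2$. Define
$$
e_p(\alpha)=\limsup_{n\to\infty}\frac{N_p(n,\alpha)}n-1 .
$$

**Theorem 3.1.** *There are absolute constants $c,C',\alpha_0>0$ such that, for $\alpha\le\alpha_0$,*
$$
cD^{-2/3}\le\sup_{p\ge2}e_p(\alpha)\le C'D^{-2/3}\log D .
$$

In particular, the term $n/\sqrt D$ in (2.3) cannot be replaced by $o(D^{-2/3})\,n$, whatever invariant test is used. The dimension in the lower bound is of order $D^{1/3}$.

We pass to the limiting model. Let $\mathcal E$ be the space of traceless symmetric $p\times p$ matrices with inner product $\operatorname{tr}AB$, and let $G$ be standard normal on $\mathcal E$. One observes $X=A+G$ and tests $A=0$. Invariance now refers to $X\mapsto OXO^T$. Write $\pi(A)$ for the invariant envelope at level $\alpha$. The next two lemmas are proved in Section 6.

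**Lemma 3.1.** *Let $\varepsilon=C_1D^{-2/3}\log D$, with $C_1$ a sufficiently large absolute constant. Put*
$$
\mathcal R=\bigcup_B\big\{X:\ P(\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,G\notin B)>\varepsilon/8\big\},
$$
*where $B$ ranges over the invariant convex sets with $P(G\notin B)\le2\alpha$. If $\alpha$ is below an absolute constant, then $P(G\in\mathcal R)\le\alpha/2$ for all $p$.*

**Lemma 3.2.** *Let $\varepsilon=cD^{-2/3}$, with $c>0$ a sufficiently small absolute constant. For every sufficiently small $\alpha$ there is a dimension $p$ in which no invariant level $\alpha$ test has power at least $3/4$ at $\sqrt{1+\varepsilon}\,A$ for all $A$ with $\pi(A)=3/4$.*

*Proof of Theorem 3.1.* Fix $p$, and put $X_n=\sqrt{n/2}\,(pS_n/\operatorname{tr}S_n-I)$. Invariant tests are invariant functions of $X_n$.

Let $\Sigma=I+\sqrt{2/n}\,A$ with $A\in\mathcal E$. The density of $Z_n=\sqrt{n/2}\,(S_n-I)$ converges pointwise to the normal density with mean $A$ and identity covariance on the symmetric matrices. Moreover,
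$$
X_n=\frac{Z_n-\bar zI}{1+\sqrt{2/n}\,\bar z},\qquad \bar z=\operatorname{tr}Z_n/p .
$$
Scheffé's lemma thus gives $X_n\to A+G$ in total variation. Therefore $\pi_n(\alpha,\Sigma)\to\pi(A)$. Likewise $X_N\to\sqrt{1+\varepsilon}\,A+G$ if $N/n\to1+\varepsilon$.

Suppose $e_p(\alpha)<\varepsilon$, for the $p$ and $\varepsilon$ of Lemma 3.2. Using $K$, we obtain tests as in the definition of $N_p$ with $N=\lceil(1+\varepsilon)n\rceil$ for all large $n$. A weak-* limit of these tests contradicts that lemma. This proves the lower bound.

For the upper bound, take $\varepsilon$ from Lemma 3.1 and $N=\lceil n/(1-\varepsilon)\rceil$. Use the test (2.2), with the supremum restricted to oracles of power at least $1/2$. By (2.4) it has the required power, so only its size is in question.

The likelihood ratio of the maximal invariant is
$$
(\det\Sigma)^{-n/2}\int\Big(\frac{\operatorname{tr}O\Sigma^{-1}O^TS_n}{\operatorname{tr}S_n}\Big)^{-np/2}dO .
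$$
This function of $X_n$ is convex and analytic. It is nonconstant when the oracle's power exceeds $\alpha$. Hence each oracle considered accepts exactly on an invariant convex set $B$, up to a null set. By total variation convergence, $P(G\notin B)\le2\alpha$ for all these sets once $n$ is large.

Under $H_0$, compute $X_n$ from the first $n$ columns. Then $K\varphi=E[\varphi(X_n)\mid X_N]$. The density argument above, applied to the two independent blocks of columns, gives
$$
(X_N,X_n)\to(G,\ \sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,G')
$$
in total variation, with $G'$ an independent copy of $G$. So the total variation distance between the conditional laws tends to zero in probability. Since $u\ge\varepsilon/4$, the upper limit of the size is at most $P(G\in\mathcal R)\le\alpha/2$. Thus $e_p(\alpha)\le\varepsilon/(1-\varepsilon)$. ∎

## 4. Comparison under a spiked alternative

Let $\Sigma=\operatorname{diag}(a,1,\dots,1)$ with $a>1$ fixed, and let $p/n\to y>0$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$. Formulas (4.5) and (4.8) of [24] give limiting powers $\Phi(\Delta-z_\alpha)$, where
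$$
\Delta_{\rm CLRT}=\frac{a-1-\log a}{\sqrt{-2\log(1-y)-2y}}\quad(y<1),\qquad \Delta_{\rm CJ}=\frac{(a-1)^2}{2y}.
$$
Here $\Delta_{\rm CLRT}\le\Delta_{\rm CJ}$. To reach power $1-\gamma$, both tests therefore need
$$
\lim n/p\ge\frac{2(z_\alpha+z_\gamma)}{(a-1)^2}.
$$

The largest sample eigenvalue separates from the bulk as soon as $\lim n/p>(a-1)^{-2}$ [4], and then $\pi_n\to1$. By Theorem 2.2, at every fixed $\alpha\le1/4$ the power of $\psi_{N,\alpha}$ tends to one when $\lim N/p>(a-1)^{-2}$.

Thus CLRT and CJ need asymptotically at least $2(z_\alpha+z_\gamma)$ times as many observations as $\psi$, which is not tuned to spikes. This factor is about $6.6$ at $\alpha=\gamma=0.05$, and it diverges as either error tends to zero.

## 5. The case of an unknown mean

Suppose the $N$ columns of $Y$ are $N(\mu,\Sigma)$ with $\mu$ unknown. Multiply $Y$ by an $N\times(N-1)$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^T$. The result is a maximal invariant for translations, and it is a centred normal sample of size $N-1$. All results therefore hold for tests that are also translation invariant, with $n-1$ and $N-1$ in place of $n$ and $N$.

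## 6. Additional proofs

A square integrable function $f$ of a standard normal matrix that is invariant under right multiplication by orthogonal matrices has an expansion $f=\sum_{k\ge0}f_k$, where $f_k$ is its Hermite component of degree $2k$. Nelson's hypercontractive inequality [20] gives $\sum_k4^{-k}\|f_k\|_2^2\le\|f\|_{3/2}^2$. Hence
$$
0\le f\le1\quad\Longrightarrow\quad\sum_{k\le m}\|f_k\|_2^2\le4^m(Ef)^{4/3}. \tag{6.1}
$$
The substitution $Y=\Sigma^{1/2}X$ preserves right invariance and commutes with $K$. So (6.1) and Proposition A.1(a) may be used under any $\Sigma$.

### 6.1. Proof of Lemma 2.1

Part (i) follows from Proposition A.1(a), since $b_k\le b_1$ for $k\ge1$.

Let $q_k$ be as in the Appendix. If $\varphi$ is invariant, then $|K\varphi_k|\le\|\varphi_k\|_2\sqrt{q_k}$. If also $E_0\varphi\le\alpha$, then $\|\varphi\|_2^2\le\alpha$, and (6.1) gives $\sum_{k\le m}\|\varphi_k\|_2^2\le\alpha^{7/6}$. By Cauchy–Schwarz, almost everywhere,
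$$
K\varphi\le\alpha+\Big(\alpha^{7/6}\sum_{1\le k\le m}q_k\Big)^{1/2}+\Big(\alpha\sum_{k>m}q_k\Big)^{1/2}.
$$
The right side does not depend on $\varphi$. Therefore
$$
(V-\alpha)^2\le2\alpha Q,\qquad Q=\alpha^{1/6}\sum_{1\le k\le m}q_k+\sum_{k>m}q_k . \tag{6.2}
$$
Proposition A.1(c) now gives (ii).

For (iii), note that $\varphi_1$ is a multiple of $\operatorname{tr}YY^T-np$. Under $H_0$ this variable is independent of $\varphi$, so $\varphi_1=0$. Hence $(V-\alpha)^2\le\alpha\sum_{k\ge2}q_k$, and Proposition A.1(b) applies. ∎

**Remark 6.1.** Let $\bar Q=E_0(Q\mid Y/\|Y\|)$. Since $V$ is scale invariant, (6.2) also holds with $\bar Q$. The power claim and part (a) of Theorem 2.1 therefore hold for the test that rejects when $\alpha+(2\alpha\bar Q)^{1/2}\ge u$. This version requires no optimization over tests.

### 6.2. Proof of Lemma 2.2

Let $N=\lceil n/r\rceil$, so that $b_k\to r^k$ as $n\to\infty$.

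*Step 1.* We claim that there are $t>0$ and $n_0$ such that
$$
P_0(Kf\le t)\le\eta \tag{6.3}
$$
for all $n\ge n_0$, all $p$, and all invariant $f$ with $0\le f\le1$ and $E_0f\ge1/2$.

Otherwise there is a sequence $g^{(i)}=Kf^{(i)}$ with $n_i\to\infty$ and $P_0(g^{(i)}\le1/i)>\eta$. For independent standard normal matrices $X,X'$, put
$$
W_i(\theta)=g^{(i)}(X\cos\theta+X'\sin\theta).
$$
This process is stationary on the circle, $W_i(0)$ and $W_i(\pi/2)$ are independent, and
$$
E\,W_i(0)W_i(\theta)=\sum_k\|g^{(i)}_k\|_2^2\cos^{2k}\theta .
$$
The Fourier coefficients of $\cos^{2k}\theta$ are nonnegative, sum to one, and vanish beyond frequency $2k$. Hence the random Fourier coefficients $c_j$ of $W_i$ satisfy
$$
\sum_{|j|\ge2k}E|c_j|^2\le\sum_{l\ge k}\|g_l^{(i)}\|_2^2\le b_k .
$$

Since $|c_j|\le1$, the sequences $(c_j)$ converge in law along a subsequence. By the last bound, the finite-dimensional laws of $W_i$ converge to those of a random Fourier series $W$ with $\sum_{|j|\ge2k}E|c_j|^2\le r^k$. Thus $W$ is almost surely real analytic. It is stationary, $W(0)$ and $W(\pi/2)$ are independent, $EW(0)\ge1/2$, and $q:=P(W(0)=0)\ge\eta$.

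A nonzero analytic function on the circle has finitely many zeros. Stationarity and Fubini's theorem therefore give $q=P(W\equiv0)\le q^2$. So $q=1$, contradicting $EW(0)\ge1/2$.

*Step 2.* Let $\varphi$ be the oracle of level $1/2$ and put $f=1-\varphi$, so that $E_\Sigma f\le\gamma$. Reject when $Kf\le t$. By (6.3), this test has level $\eta$. By (6.1) and Proposition A.1(a), for every $m$ its type II error is at most
$$
t^{-2}E_\Sigma(Kf)^2\le t^{-2}\big(4^m\gamma^{4/3}+b_{m+1}\gamma\big).
$$
Choose $m$ with $r^{m+1}\le t^2/4$. Enlarge $n_0$ so that $b_{m+1}\le t^2/2$, and choose $\delta_1$ with $4^m\delta_1^{1/3}\le t^2/2$. The error is then at most $\gamma$. ∎

### 6.3. Proof of Lemma 3.1

In this proof $D$ is large, and $C$ denotes absolute constants that do not depend on $C_1$. We identify an invariant function on $\mathcal E$ with its restriction to diagonal matrices.

The ordered eigenvalue vector $\xi$ of $G$ lies in $\mathcal C=\{x_1\ge\dots\ge x_p,\ \sum x_i=0\}$. Its density is proportional to $e^{-|x|^2/2}\prod_{i<j}(x_i-x_j)$. Let $\Psi(w)=\log Ee^{\langle w,\xi\rangle}$, and let $E_w$ refer to the law tilted by $e^{\langle w,\xi\rangle}$. Each tilted law is log-concave relative to the standard normal law. Hence [16], for Lipschitz $F$,
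$$
E_w\exp(F-E_wF)\le\exp\big(\|F\|_{\rm Lip}^2/2\big). \tag{6.4}
$$

*Step 1: regular spectra.* Call $x\in\mathcal C$ *regular* if
$$
\max(x_1-x_j,\ x_{p+1-j}-x_p)\le D\,(j/p)^{2/3}\sqrt p\qquad(\sqrt p\le j\le p/2).
$$
The regular points form a convex set. By eigenvalue rigidity for the Gaussian orthogonal ensemble [10], these inequalities hold for $\xi$ with probability at least $1/2$ when $D$ is replaced by a suitable absolute constant. Removing the trace does not affect differences of eigenvalues.

The $2\sqrt D$-neighbourhood of that event in $\mathcal E$ has probability at least $1-\alpha^2$. Eigenvalues are 1-Lipschitz, and $(j/p)^{2/3}\sqrt p\ge1$. Thus $\xi$ is regular with probability at least $1-\alpha^2$.

*Step 2: a small class of directions.* Let $\mathcal V$ consist of the $v\in\mathcal C$ with $|v|\le1$ that have the following property. For $\sqrt p\le j\le p/2$, if $J$ is the set of the first $j$ or the last $j$ indices, then
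$$
\sum_{k\in J}(v_k-\bar v_J)^2\le D^4(j/p)^{1/3}, \tag{6.5}
$$
where $\bar v_J$ is the average over $J$. We show that its covering numbers satisfy
$$
\log\mathcal N(\delta,\mathcal V)\le C\delta^{-1}\log^{3/2}(D/\delta),\qquad0<\delta\le1. \tag{6.6}
$$

Take $j=\lfloor p(\delta^2/(8D^4))^3\rfloor$ if this is at least $\sqrt p$, and $j=1$ otherwise. In both cases $\log(p/j)\le C\log(D/\delta)$. Averaging $v$ over its first $j$ and its last $j$ coordinates moves it by at most $\delta/2$.

Divide the other indices into dyadic blocks, starting from each end. This gives $L\le C\log(D/\delta)$ blocks in all. Since $|v_k|\le\min(k,p+1-k)^{-1/2}$, the modified vector is monotone and bounded by $|J|^{-1/2}$ on each block $J$.

Monotone functions bounded by one have $L^2$ entropy at most $C/\delta$ under any probability measure [23, Theorem 2.7.5]. Covering each block at radius $\delta/(2\sqrt L)$ proves (6.6).

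*Step 3: a supporting direction.* Let $x\in\mathcal R$ be regular, and let $B$ be a corresponding convex set. Put
$$
g(X)=P(\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,G\notin B),\quad f=\Phi^{-1}(g),\quad b=\frac\varepsilon{1-\varepsilon},\quad z=-\Phi^{-1}(\varepsilon/8).
$$
Ehrhard's inequality [9] says that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. So $f$ is convex. By the Neyman–Pearson lemma for a normal shift, $f$ is $b^{-1/2}$-Lipschitz.

Since $Eg(G)\le2\alpha$, some regular $x^0$ has $g(x^0)<\varepsilon/8$. The segment from $x^0$ to $x$ contains a regular $x'$ with $f(x')=-z$. Put $v=\sqrt b\,\nabla f(x')$. Symmetry and convexity give $v\in\mathcal C$ and $\langle v,x\rangle\ge\langle v,x'\rangle$. The Lipschitz bound gives $|v|\le1$.

Let $E_{kl}=(e_ke_l^T+e_le_k^T)/\sqrt2$. Differentiating the invariance of $g$ gives, at $x'$,
$$
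\partial_kg-\partial_lg=(x'_k-x'_l)\,\nabla^2g[E_{kl},E_{kl}].
$$
Gaussian integration by parts and Bessel's inequality give $\|\nabla^2g\|_{\rm HS}^2\le2/b^2$. Also $\Phi'(z)\ge\varepsilon/8$. Hence $v_k-v_l=(x'_k-x'_l)h_{kl}$, with
$$
\sum_{k<l}h_{kl}^2\le128\,\varepsilon^{-3}\le D^2 .
$$
The left side of (6.5) equals $j^{-1}\sum_{k<l\text{ in }J}(v_k-v_l)^2$. Regularity of $x'$ now shows that $v\in\mathcal V$.

*Step 4: an exponential statistic.* Put $\zeta=\langle v,\xi\rangle+\sqrt b\,Z$, with $Z$ an independent standard normal variable, and $t=\langle v,x\rangle+z\sqrt b$. The tangent inequality for $f$ at $x'$ gives
$$
P(\zeta\ge t)\le E\Phi(f(\xi))\le2\alpha=:e^{-D'} .
$$

Choose $t_0\le t$ with $P(\zeta\ge t_0)=e^{-D'}$, and let $h$ be the hazard rate of $\zeta$ at $t_0$. The survival function of $\zeta$ is log-concave. So $h(\zeta-t_0)+D'$ is stochastically smaller than a standard exponential variable. Its moment generating function at $1-1/D'$ is then at most $D'$.

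With $\Lambda(s)=\log Ee^{s\zeta}=\Psi(sv)+bs^2/2$, it follows that
$$
\max_{s\ge0}\{st-\Lambda(s)\}\ge D'-1-\log D'\ge D-2\log D .
$$
By (6.4), $\Lambda''\le1+b$. At a maximizer $s$, the maximum is therefore at most $(1+b)s^2/2$, which forces $s^2\ge D$. Using $sz\sqrt b\le bs^2/4+z^2$ and $z^2\le2\log D$, we obtain
$$
\langle sv,x\rangle-\Psi(sv)\ge D-4\log D+\varepsilon s^2/4\ge D+\varepsilon s^2/8 .
$$
Consequently, for some $R=2^i\sqrt D$ with $i\ge1$,
$$
M_R(x):=\sup_{w\in R\mathcal V}\{\langle w,x\rangle-\Psi(w)\}\ge D+\varepsilon R^2/32 . \tag{6.7}
$$

*Step 5: the union bound.* Cover $R\mathcal V$ by balls of radius $\rho R$, where $\rho=\sqrt\varepsilon/8$. On the ball with centre $w_0$, convexity of $\Psi$ gives
$$
\langle w,\xi\rangle-\Psi(w)\le\langle w_0,\xi\rangle-\Psi(w_0)+\langle w-w_0,\ \xi-E_{w_0}\xi\rangle .
$$
The supremum of the last term, over the part of $R\mathcal V$ in this ball, is $\rho R$-Lipschitz in $\xi$. By (6.4), (6.6) and Dudley's entropy bound, its $E_{w_0}$-mean is at most $CR\sqrt\rho\,\log^{3/4}D$. Applying (6.4) and summing over the balls yields
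$$
\log Ee^{M_R(\xi)}\le C\rho^{-1}\log^{3/2}D+CR\sqrt\rho\,\log^{3/4}D+\varepsilon R^2/128 .
$$
The first two terms are at most $CC_1^{-3/2}\varepsilon D$ and $CC_1^{-3/4}\varepsilon R\sqrt D$. For large $C_1$, the right side is thus at most $\varepsilon R^2/64$. Markov's inequality, (6.7) and Step 1 give
$$
P(G\in\mathcal R)\le\alpha^2+\alpha\sum_{i\ge1}e^{-4^i\varepsilon D/64}\le\alpha/2 .\qquad∎
$$

### 6.4. Proof of Lemma 3.2

Let $D$ be large, and let $p$ be the largest even integer with $p^{3/2}\le\sqrt D/65$. We identify $a\in\mathcal C$ with $\operatorname{diag}(a)$.

*Step 1: separated alternatives.* If $\pi(a)=3/4$, then
$$
\sqrt D\le|a|\le2\sqrt D . \tag{6.8}
$$
Indeed, no level $\alpha$ test has power above $\Phi(|a|-z_\alpha)$. On the other hand, the test $|X|>p+\sqrt{2D}$ has level $\alpha$ and power at least $\Phi(|a|-p-\sqrt{2D})$.

For $\omega\in\{\pm1\}^{p/2}$, define orthogonal vectors $w$ and $v^\omega$ by
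$$
w_{2j-1}=w_{2j}=\frac p2+1-2j,\qquad v^\omega_{2j-1}=-v^\omega_{2j}=\frac12+\frac{\omega_j}4 .
$$
Then $w+v^\omega\in\mathcal C$ has gaps at least $1/2$ and norm at most $p^{3/2}$. By continuity, choose $a^\omega=t_\omega(w+v^\omega)$ with $\pi(a^\omega)=3/4$. By (6.8), $t_\omega\ge65$.

The Gilbert–Varshamov bound provides at least $e^{p/16}$ sign vectors at mutual Hamming distance at least $p/8$. Take two of them and put $\Delta=|a^\omega-a^{\omega'}|$. Orthogonality gives $|t_\omega-t_{\omega'}|\,|w|\le\Delta$. Since $|v^{\omega'}|\le|w|$,
$$
65\sqrt p/4\le t_\omega|v^\omega-v^{\omega'}|\le2\Delta .
$$
So the balls of radius $4\sqrt p$ about the selected $a^\omega$ are disjoint.

*Step 2: localization.* Let $a=a^\omega$. Let $x(t)$ be the ordered eigenvalues of Brownian motion on $\mathcal E$ started at $a$. By Dyson's equation, the martingale part of $x$ is Brownian motion on $\{\sum x_i=0\}$, and $x_i$ has drift $\frac12\sum_{j\ne i}(x_i-x_j)^{-1}$. With $y=x-a$, the drift of $|y|^2$ is
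$$
p-1+\sum_{i<j}\frac{y_i-y_j}{x_i-x_j}\le p+\sum_{i<j}\frac{y_i-y_j}{a_i-a_j}=p+\langle y,h\rangle,\qquad h_i=\sum_{j\ne i}\frac1{a_i-a_j}.
$$
In $|h|^2$ the cross terms cancel in triples, so $|h|^2=\sum_{i\ne j}(a_i-a_j)^{-2}\le4p$. The drift is therefore at most $3p+|y|^2/2$, and Gronwall's inequality gives $E|y(1)|^2\le4p$. By Gaussian concentration, the ordered spectrum $x$ of $X$ satisfies
$$
P_a(|x-a|>4\sqrt p)\le e^{-2p}\le1/D .
$$

*Step 3: each ball uses part of the level.* Suppose $\psi$ is a test of the kind excluded by the lemma. Put $\psi_a=\psi\,1\{|x-a|\le4\sqrt p\}$. The laws of $X$ at $a$ and at $\sqrt{1+\varepsilon}\,a$ are within $\varepsilon|a|$ in total variation. Hence
$$
E_a\psi_a\ge3/4-\delta,\qquad\delta=2\varepsilon\sqrt D+1/D\le1/8 .
$$

The invariant log likelihood ratio
$$
\ell(X)=\log\int\exp\big\{\operatorname{tr}(O\operatorname{diag}(a)O^TX)-|a|^2/2\big\}\,dO
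$$
is $|a|$-Lipschitz. Its level $\alpha$ critical value $q$ satisfies $\alpha\le e^{-q}$ and $P_a(\ell\le q)\ge1/4$. The Gaussian isoperimetric inequality gives
$$
P_a(\ell\le q+7\delta|a|)\ge\Phi\big(\Phi^{-1}(1/4)+7\delta\big)\ge1/4+2\delta .
$$
Therefore
$$
E_0\psi_a=E_a(\psi_ae^{-\ell})\ge\alpha\,\delta\,e^{-14\delta\sqrt D}.
$$

Summing over the disjoint balls gives $1\ge e^{p/16}\delta e^{-14\delta\sqrt D}$. Hence
$$
28\,\varepsilon D\ge p/16-\log D-1 .
$$
Since $p$ is of order $D^{1/3}$, this fails for small $c$ and large $D$. ∎

## 7. Concluding remarks

For normal data, one invariant test is asymptotically as efficient as the oracle when either error probability is small and the sample is large, whatever the dimension and the alternative. Three limitations should be kept in mind.

(a) Normality is used for both the level and the power. The null limits of [24], by contrast, need only a finite fourth moment.

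(b) The constant obtained in (2.3) is very large, and we give no fast algorithm for $V$ or $\bar Q$.

(c) The exponent $2/3$ is established when $n\to\infty$ before the worst dimension is chosen. When $p$ may grow with $n$, our results place the best exponent between $1/2$ and $2/3$.

## Appendix A. The spectrum of the subsampling operator

Let $X$ be a standard normal $p\times n$ matrix. Let $\mathcal H_{n,k}$ be the right $O(n)$-invariant part of the Hermite space of degree $2k$. As $-I\in O(n)$, the right invariant square integrable functions form the orthogonal sum of these spaces.

Take an orthonormal basis $(e)$ of the left $O(p)$-invariant part of $\mathcal H_{n,k}$, and put
$$
q_k(Y)=\sum_e\{Ke(Y)\}^2 .
$$

**Proposition A.1.** *For all $p$ and all $N=n+d>n$:*

*(a) $K$ maps $\mathcal H_{n,k}$ into $\mathcal H_{N,k}$, and $\|Kf\|_2^2\le b_k\|f\|_2^2$ there;*

*(b) $\sum_{k\ge2}E_0q_k\le\prod_{k\ge1}(1-b_k)^{-1}-1-b_1$;*

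*(c) if $d\ge8$, then $\sum_{k\ge j}E_0q_k\le b_j^{1/2}e^{7N/d}$ for every $j\ge1$.*

*Proof.* We use these facts about the zonal polynomials $C_\lambda$, indexed by partitions $\lambda$ [19, §7.2].

- $C_\lambda(M)$ depends only on the nonzero eigenvalues of $M$. It vanishes if $\lambda$ has more than $\operatorname{rank}M$ parts.
- The nonzero $C_\lambda$ with $|\lambda|=k$ form a basis of the homogeneous symmetric polynomials of degree $k$, and their sum is $(\operatorname{tr}M)^k$.
- $\int_{O(N)}C_\lambda(M_1UM_2U^T)\,dU=C_\lambda(M_1)C_\lambda(M_2)/C_\lambda(I_N)$.
- If $\lambda$ has at most $n$ parts, then
$$
\rho_\lambda:=\frac{C_\lambda(I_n)}{C_\lambda(I_N)}=\prod_i\prod_{j=0}^{\lambda_i-1}\frac{n-i+1+2j}{N-i+1+2j}.
$$

The last formula gives
$$
0<\rho_\lambda\le\prod_ib_{\lambda_i}\le b_{|\lambda|}. \tag{A.1}
$$

A right invariant homogeneous polynomial of degree $2k$ in $X$ is a form of degree $k$ in $XX^T$. Such forms are spanned by the powers $(\operatorname{tr}AXX^TA^T)^k$, with $A$ a $p\times p$ matrix. Hence they are spanned by
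$$
F^{(n)}_{\lambda,A}(X)=C_\lambda(AXX^TA^T),
$$
where $|\lambda|=k$ and $\lambda$ has at most $n$ parts. The integral identity, with $M_1=Y^TA^TAY$ and $M_2=\operatorname{diag}(I_n,0)$, gives $KF^{(n)}_{\lambda,A}=\rho_\lambda F^{(N)}_{\lambda,A}$.

Let $\mathcal W=e^{-\Delta/2}$, where $\Delta$ is the Laplacian. This operator sends each monomial to the corresponding product of Hermite polynomials. It commutes with orthogonal changes of variables, and therefore with $K$. So the functions $\mathcal WF^{(n)}_{\lambda,A}$ span $\mathcal H_{n,k}$, and $K$ maps this space into $\mathcal H_{N,k}$.

On right invariant functions, the adjoint $K^*$ integrates out the last $d$ columns. This removes exactly the Hermite products that involve those columns. Hence $K^*\mathcal WF^{(N)}_{\lambda,A}=\mathcal WF^{(n)}_{\lambda,A}$, and
$$
K^*K\,\mathcal WF^{(n)}_{\lambda,A}=\rho_\lambda\,\mathcal WF^{(n)}_{\lambda,A}.
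$$
The self-adjoint operator $K^*K$ on $\mathcal H_{n,k}$ thus has all its eigenvalues among the $\rho_\lambda$ with $|\lambda|=k$. With (A.1), this proves (a).

The left invariant part of $\mathcal H_{n,k}$ has the basis $\mathcal WF^{(n)}_{\lambda,I}$, where $\lambda$ has at most $\min(n,p)$ parts. The trace of $K^*K$ on this part is $E_0q_k$. So $E_0q_k=\sum\rho_\lambda$, summed over these partitions of $k$. Inequality (A.1) and Euler's product over all partitions,
$$
\sum_\lambda\prod_ix_{\lambda_i}=\prod_{k\ge1}(1-x_k)^{-1},
$$
give (b).

Finally, if $|\lambda|\ge j$, then $\rho_\lambda\le b_j^{1/2}\prod_ib_{\lambda_i}^{1/2}$. For $d\ge8$, (2.1) gives
$$
\log\prod_{k\ge1}(1-b_k^{1/2})^{-1}
\le\sum_{l\ge1}\frac1l\int_0^\infty\Big(1+\frac{2x}N\Big)^{-ld/4}dx
\le\frac{4N}d\sum_{l\ge1}\frac1{l^2}\le\frac{7N}d .
$$
This proves (c). ∎
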